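# Torn Jigsaw Pieces: Finite-Sample Local Minima of $k$-Means on Well-Separated Balls

Claude

*Autonomous unpublished manuscript*

## Abstract

The one-shot federated clustering algorithm FeCA relies on the structure of local minima of $k$-means. Its guarantee assumes infinitely many samples per client, which has been regarded as a technicality. In this paper, we show that the assumption cannot be removed. Consider the Stochastic Ball Model with fixed $k\ge2$ and fixed dimension $d\ge3$, and any separation between a large constant and a small power of the sample size. For every arrangement of the centers, with probability tending to one, there are polynomially many strict local minima in which two centroids sit near the midpoint of two balls and each takes about half of both. FeCA's pruning accepts these solutions. If the centers can be matched into nearly closest pairs, some local minima have no centroid near any true center. For two balls we prove a converse: with high probability, polylogarithmic separation excludes spurious strict local minima in the plane, and polynomial separation excludes them in every fixed dimension. Our results concern the existence of local minima, not the chance that Lloyd's algorithm reaches them.

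## 1 Introduction

In federated clustering, a server must find the cluster centers of data held by many clients. Each client can run Lloyd's algorithm, but this only produces a local solution. Xu et al. (2024) proposed to treat local solutions as pieces of a jigsaw puzzle. Their algorithm, FeCA, deletes each client's spurious centroids and assembles the rest in one round.

The method rests on a theorem of Qian et al. (2021). For well-separated balls, a local minimum of the *population* objective never has several centroids jointly fitting several balls. Clients, however, have finite samples. Xu et al. regard the infinite-sample assumption as less important than the separation condition, and expect the structure to persist when samples are large. This raises the question of how much separation, and how much data, a client needs.

We show that in dimension three and above, no fixed separation suffices, and that *more data requires more separation*. Fix $k\ge 2$ and $d\ge3$, and draw $N$ points from $k$ balls of radius $r$. Suppose the minimum distance between centers lies between $C_dr$ and $N^{\alpha}r$, for constants $C_d$ and $\alpha>0$ depending on $d$. With high probability, some strict local minimum *tears* the closest two balls: one hyperplane halves both, and the two centroids lie in the empty space between them. FeCA's pruning deletes neither centroid, so its guarantee over all local minima has no finite-sample analogue.

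Both the dimension and the polynomial form of this bound are optimal, as the case of two balls shows. In the plane, separation much larger than $r\log^3N$ removes every spurious strict local minimum with high probability. In dimension $d\ge3$, separation much larger than $rN^{d+1}$ does so.

## 2 Related Work

**Population landscapes.** Jin et al. (2016) showed that Gaussian mixture likelihoods have bad local optima. Qian et al. (2021) described the local minima of population $k$-means, and displayed two centroids sharing two clusters as an example of a non-minimum. Chen et al. (2024) proved a structure theorem for the population likelihood of Gaussian mixtures. Hong et al. (2022) and Xu et al. (2024) turned these structures into algorithms. We show that the excluded pattern returns in finite samples.

**Finite-sample landscapes.** Mei et al. (2018) transfer nondegenerate critical points of smooth population risks to empirical risks. The empirical $k$-means objective is only piecewise smooth (Bubeck et al., 2012), so that theory does not apply. Lu & Zhou (2016) give a bad fixed point of Lloyd's algorithm on noiseless data, using ties. Closest to our work, Silva-Sánchez & Lederman (2025) and Lederman et al. (2026) show that nearly all partitions are fixed points when the noise is high and the dimension far exceeds the sample size. Our regime is the opposite one: fixed dimension, arbitrarily low noise, and a growing sample.

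**Proof techniques.** Optimality under single-point moves forces a margin around cluster boundaries (Telgarsky & Vattani, 2010), and we use a version of this fact. Holding back part of the randomness is the sprinkling method of percolation theory. Our converse uses a perturbation argument in the style of smoothed analysis (Arthur et al., 2011).

## 3 Background

**Clustering.** For data $X_1,\dots,X_N\in\mathbb R^d$, the $k$-means objective is
$$G(c_1,\dots,c_k)=\sum_{i=1}^N\min_{j\in[k]}\|X_i-c_j\|^2 .$$
A *local solution* is a strict local minimum of $G$, taken up to the order of the centroids. Its centroids are distinct, and each is the mean of a nonempty cluster. Conversely, suppose each point has a unique nearest centroid and each centroid is the mean of a nonempty cluster. Then $G$ is locally a strictly convex quadratic minimized there, so the centroids form a local solution.

**Stochastic Ball Model.** The points are independent. Each is uniform in one of $k$ equally likely balls of radius $r$, centered at $\theta_1^*,\dots,\theta_k^*$. The smallest and largest distances between centers are $\Delta_{\min}$ and $\Delta_{\max}$.

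**Federated clustering.** FeCA processes the clients' local solutions in three stages.

- *ClientUpdate* compares the cost of the most spread-out cluster with the cost of the cluster formed by merging the two closest centroids. If the first is at least the second, it deletes the spread-out cluster and repeats. Otherwise it stops.
- *RadiusAssign* has two variants. The empirical one gives each centroid a radius of at most half the distance to its nearest neighbor. The theoretical one sets aside a centroid and its nearest neighbor when their cluster radii sum to more than their distance. It then gives all centroids half the smallest distance among the rest.
- *ServerAggregation* repeatedly takes the centroid of largest radius and groups everything within that radius. It outputs the means of the $k$ largest groups, or of all groups if there are fewer.

### 3.1 Structure of Local Solutions

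For constants $\lambda\ge3$ and $\eta\ge5$, Xu et al. assume
$$\Delta_{\max}\ge4\lambda^2k^4r,\qquad \Delta_{\min}\ge10\eta\lambda k^2\sqrt{r\Delta_{\max}}.\tag{1}$$
In this regime, Qian et al. show that a population local minimum splits into disjoint one-fit-many and one/many-fit-one groups, apart from almost empty clusters. Theorem 4.1 of Xu et al. states that, with infinite samples and the theoretical radii, every output of FeCA is within $\frac4{5\eta}\Delta_{\min}\le0.16\,\Delta_{\min}$ of a true center.

## 4 Torn Pieces

### 4.1 Construction

A local solution **tears** a pair of balls if:

- two of its clusters together consist of exactly the points of these balls;
- each of the two clusters contains between 49% and 51% of the points of each ball;
- both centroids are within $r$ of the midpoint of the two centers.

To see where such solutions come from, cut two balls by a hyperplane through both centers. In the population this is a saddle point, since tilting the hyperplane lowers the cost. In a sample, a small enough tilt moves no point across the hyperplane. A nearby partition can therefore be a local solution, but only if its two means balance very precisely along the axis.

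In the plane there is only one such hyperplane. For $d\ge3$, it can rotate about the axis at no population cost. The sample cost is rough in the rotation angle and has polynomially many local optima. We prove that these give conditionally independent chances for the balance to occur.

### 4.2 Theoretical Analysis

**Theorem 4.1 (Main Theorem).** *For each $d\ge3$ there are $C_d,\alpha>0$ such that the following holds for all $k\ge2$ and $N\ge N_0(d,k)$. Under the Stochastic Ball Model, suppose that*
$$C_d\le \Delta_{\min}/r\le N^{\alpha}.$$
*Let $\mathcal P$ be a nonempty family of disjoint pairs of balls, each with centers at distance at most $\frac54\Delta_{\min}$. With probability at least $1-N^{-\alpha}$, there are at least $N^{\alpha|\mathcal P|}$ local solutions that tear every pair in $\mathcal P$ and give every other ball its own cluster. ClientUpdate deletes nothing from any of them.*

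The proof is in Appendix A. We comment on the two conditions.

- **Separation Condition:** any fixed ratio $\Delta_{\min}/r\ge C_d$ is allowed once $N$ is large, and $\Delta_{\max}$ is unrestricted. Strengthening (1) by any function of $k$ and $d$ therefore does not help.
- **Arrangement of Centers:** a closest pair always qualifies. For even $k$, the family $\mathcal P$ can cover all balls when, for example, the centers are equally spaced on a line or form a regular simplex.

**Corollary 4.2.** *In the setting of Theorem 4.1, let $M\le N^{\alpha/2}$ clients each draw $N$ points. With probability at least $1-N^{-\alpha/2}$, the clients have local solutions on which FeCA behaves as follows.*

*(a) If $\mathcal P$ covers all balls and the empirical radii are used, every output is at distance at least $\Delta_{\min}/2-r$ from every true center.*

*(b) If $k=4$, the centers lie on a line at positions $0,\Delta,10\Delta,11\Delta$, and the theoretical radii are used, some output is at distance at least $\Delta/2-r$ from every true center.*

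The instance in (b) satisfies (1) once $\Delta/r$ is a large constant. Thus the guarantee of Section 3.1, read over all local solutions, fails for all large finite samples.

### 4.3 Discussions on Dimension

**Theorem 4.3.** *Let $k=2$ and $\Delta_{\min}/r\ge C_d$, for a suitable constant $C_d$. The probability that some local solution differs from the pair of sample means of the two balls is at most*
$$\frac{C_d}N+C_d\,\frac r{\Delta_{\min}}\cdot\begin{cases}0,&d=1,\\ \log^3N,&d=2,\\ N^{d+1},&d\ge3.\end{cases}$$

The proof is in Appendix B. For two balls, the separation needed to exclude spurious local solutions is therefore at most polylogarithmic in $N$ for $d\le2$, and between two positive powers of $N$ for every $d\ge3$.

## 5 Conclusions and Future Works

Under the Stochastic Ball Model in dimension at least three, the structure behind FeCA does not hold for all finite-sample local minima, however large the fixed separation. A finite-sample theory must let the separation grow polynomially, use a stronger notion of local optimality, or take the initialization into account.

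**Towards other settings.** Our exponent $\alpha$ is small, and we have not determined the best one. We do not claim that torn solutions are likely outcomes of random initialization, or that they survive single-point reassignments. We also leave open the planar case with more than two balls.

## References

- R. Adler and J. Taylor. *Random Fields and Geometry*. Springer, 2007.
- D. Arthur, B. Manthey, and H. Röglin. Smoothed analysis of the $k$-means method. *J. ACM*, 2011.
- M. Bagnoli and T. Bergstrom. Log-concave probability and its applications. *Economic Theory*, 2005.
- S. Boucheron, O. Bousquet, and G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM: PS*, 2005.
- S. Bubeck, M. Meilă, and U. von Luxburg. How the initialization affects the stability of the $k$-means algorithm. *ESAIM: PS*, 2012.
- Y. Chen, D. Song, X. Xi, and Y. Zhang. Local minima structures in Gaussian mixture models. *IEEE Trans. Inf. Theory*, 2024.
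- H. Groemer. *Geometric Applications of Fourier Series and Spherical Harmonics*. Cambridge, 1996.
- J. Hong, W. Qian, Y. Chen, and Y. Zhang. A geometric approach to $k$-means. arXiv:2201.04822, 2022.
- C. Jin, Y. Zhang, S. Balakrishnan, M. Wainwright, and M. Jordan. Local maxima in the likelihood of Gaussian mixture models. *NeurIPS*, 2016.
- R. Lederman, D. Silva-Sánchez, Z. Chen, G. Mordant, A. Balanov, and T. Bendory. The catastrophic failure of the $k$-means algorithm in high dimensions, and how Hartigan's algorithm avoids it. arXiv:2602.09936, 2026.
- Y. Lu and H. Zhou. Statistical and computational guarantees of Lloyd's algorithm and its variants. arXiv:1612.02099, 2016.
- S. Mei, Y. Bai, and A. Montanari. The landscape of empirical risk for nonconvex losses. *Ann. Statist.*, 2018.
- D. Pollard. *A User's Guide to Measure Theoretic Probability*. Cambridge, 2002.
- W. Qian, Y. Zhang, and Y. Chen. Structures of spurious local minima in $k$-means. *IEEE Trans. Inf. Theory*, 2021.
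- D. Silva-Sánchez and R. Lederman. An observation on Lloyd's $k$-means algorithm in high dimensions. arXiv:2506.14952, 2025.
- M. Telgarsky and A. Vattani. Hartigan's method: $k$-means clustering without Voronoi. *AISTATS*, 2010.
- J. Xu, H.-Y. Chen, W.-L. Chao, and Y. Zhang. Jigsaw game: federated clustering. *TMLR*, 2024. arXiv:2407.12764.

## A Proof of Theorem 4.1

The first three steps treat two balls, and the fourth combines pairs.

- **Step 1 (Many peaks):** as the cutting hyperplane rotates, the gain from the cut has polynomially many peaks.
- **Step 2 (Solving all equations but one):** each peak contains many partitions that satisfy the fixed-point equations in every direction except the axis.
- **Step 3 (Solving the last equation):** held-back randomness gives each peak an independent chance to satisfy the remaining equation.
- **Step 4 (Proof of Theorem 4.1 and Corollary 4.2).**

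**Stochastic Ball Model and Notations.** Scale to $r=1$. Until Step 4 there are $n$ points from two balls centered at $\pm Le_1$. Write $X_i=(z_i,y_i)\in\mathbb R\times\mathbb R^{d-1}$ and $z_i=\sigma_iL+u_i$. Here $\sigma_i$ is a fair sign and $(u_i,y_i)$ is uniform in the unit ball. Constants $c,C$ depend only on $d$, and both $n$ and $L$ exceed a large constant.

A coordinate $U$ of a uniform point in the unit ball has density $f_0(1-t^2)^{(d-1)/2}$, where $f_0=\Gamma(\frac d2+1)/(\sqrt\pi\,\Gamma(\frac{d+1}2))$. Since $\Gamma(x+\frac12)\le\sqrt x\,\Gamma(x)$,
$$\mu:=\mathbb E|U|=\frac{2f_0}{d+1}\le\frac12,\qquad 2\mu f_0\le\frac2\pi.\tag{2}$$

With probability at least $1-n^{-2}$,
$$\Big|\frac1n\sum_i (g\mathbf 1_E)(X_i)-\mathbb E[g\mathbf 1_E]\Big|\le C\Big(\sqrt{\frac{\Pr(E)\log n}n}+\frac{\log n}n\Big)\tag{3}$$
holds simultaneously for the following $g$ and $E$. The function $g$ is $1$, $z/(2L)$ or a coordinate of $y$. The set $E$ is an intersection of at most four halfspaces, or has the form $\{y\in O\}$ for a ball $O$. For $g=1$ this is the relative deviation bound for VC classes (Boucheron et al., 2005, Theorem 5.1). The other cases follow by integrating that bound over the level sets of $g$.

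### A.1 Step 1 (Many peaks)

For $\phi\in\mathbb S^{d-2}$ define
$$A(\phi)=\frac1n\sum_i|\langle y_i,\phi\rangle|,\qquad W(\phi)=\int|\langle\omega,\phi\rangle|\,\mathcal N(d\omega),$$
where $\mathcal N$ is Gaussian white noise for the uniform probability measure on $\mathbb S^{d-2}$. Both functions are even, so we view them on the projective space $\mathbb P=\mathbb S^{d-2}/\pm$. A closed geodesic ball is a *peak of height $h$* of a function if the value at its center exceeds every boundary value by at least $h$. Put $T=3d+2$.

**Lemma A.1.** *There are $\rho,\gamma\in(0,1)$, depending only on $d$, such that the following holds for large $m$ and $\varepsilon=\rho^{2m}$. With probability at least $1-C\varepsilon^\gamma$, the function $W$ has at least $\varepsilon^{-\gamma}$ peaks of radius at most $\varepsilon^T$ and height $\varepsilon^{3T}$, with centers at least $\varepsilon$ apart in $\mathbb P$.*

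*Proof.* We extract independent double bumps from $W$ at many scales, and show that they split peaks repeatedly.

*Bumps.* Let $\ell_j=\rho^j$. For $m<j\le4Tm$, choose a maximal family $\mathcal I_j$ of disjoint closed balls of radius $4\ell_j$. By maximality, every ball of radius $12\ell_j$ contains a member of $\mathcal I_j$.

Give each $I\in\mathcal I_j$ two *children*: balls of radius $\ell_j$, centered at distance $2\ell_j$ from the center of $I$ on opposite sides. Choose a smooth $\chi_I:\mathbb P\to[0,1]$ that is supported in the children, equals $1$ at their centers, and satisfies $|\nabla^i\chi_I|\le C_i\ell_j^{-i}$. Fix $\rho\le1/12$ so that $16C_1\sqrt\rho\le1$.

The cosine transform $\mathcal Tg(\phi)=\int|\langle\omega,\phi\rangle|g(\omega)\,d\omega$ multiplies spherical harmonics of even degree $l$ by a number whose modulus is comparable to $(1+l)^{-\nu}$, where $\nu=(d+1)/2$ (Groemer, 1996, §3.4). It is therefore an isomorphism from the even part of $L^2$ onto the even part of the Sobolev space $H^\nu$.

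For real coefficients $a_I$, put $P_j=\sum_{I\in\mathcal I_j}a_I\ell_j^{3/2}\chi_I$ and $\alpha_j^2=\sum_{I\in\mathcal I_j}a_I^2$. Disjointness of supports gives $\|P_j\|_{L^2}\le C\ell_j^\nu\alpha_j$ and $\|P_j\|_{H^{2\nu}}\le C\ell_j^{-\nu}\alpha_j$. Hence, for $i\le j$,
$$|\langle P_i,P_j\rangle_{H^\nu}|\le\|P_i\|_{H^{2\nu}}\|P_j\|_{L^2}\le C\rho^{\nu(j-i)}\alpha_i\alpha_j .$$
Summing gives $\|\sum_jP_j\|_{H^\nu}^2\le C\sum_Ia_I^2$. So for a constant $c_0>0$ we can write $\Psi_I:=c_0\ell_j^{3/2}\chi_I=\mathcal Tg_I$, where the $g_I$ have Gram matrix $\Sigma\preceq\mathrm{Id}$ in $L^2$.

Let $\xi=(\int g_I\,d\mathcal N)_I+(\mathrm{Id}-\Sigma)^{1/2}\xi^0$, with $\xi^0$ an independent standard Gaussian vector. The $\xi_I$ are independent standard normals, and $\operatorname{Cov}(W(\phi),\xi_I)=\Psi_I(\phi)$. Thus $W^0=W-\sum_I\xi_I\Psi_I$ is independent of $\xi$.

*Calm scales.* The spherical gradient of $W$ is
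$$Y(\phi)=\int\operatorname{sgn}\langle\omega,\phi\rangle\,(\omega-\langle\omega,\phi\rangle\phi)\,\mathcal N(d\omega).$$
It satisfies $\mathbb E|Y(\phi)-Y(\phi')|^2\le C|\phi-\phi'|$, so we may take $W$ to be $C^1$.

Call scale $j$ *calm at $\phi$* if $Y$ oscillates by at most $K\sqrt{\ell_j}$ on $B(\phi,24\ell_j)$, and $|\xi_I|\le K$ for all $I\in\mathcal I_j$ inside that ball. Consider the two windows of scales $(m',2m']$, with $m'=m$ and $m'=2Tm$. We claim that for a constant $K\ge1$, with probability at least $1-2e^{-m}$,
$$\text{at every }\phi,\text{ at least half of the scales in each window are calm.}\tag{4}$$

Fix $\phi$ and a window. Let $o_j$ be the oscillation of $Y$ on $B(\phi,25\ell_j)$, and let $Z^2=\sum_jo_j^2/\ell_j$, summed over the window. Dudley's entropy bound gives $\mathbb Eo_j^2\le C\ell_j$, so $\mathbb EZ\le C\sqrt{m'}$.

The quantity $Z$ is a seminorm of $\mathcal N$. To bound its Lipschitz constant, replace $\mathcal N$ by $g\,d\omega$. The band $E_j=\{|\langle\omega,\phi\rangle|\le25\ell_j\}$ has measure at most $C\ell_j$. Outside it, the sign in the kernel is constant on $B(\phi,25\ell_j)$. Therefore $o_j\le2\int_{E_j}|g|+C\ell_j\|g\|_2$, and
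$$\frac{o_j}{\sqrt{\ell_j}}\le C\sum_{i\ge j}\rho^{(i-j)/2}\|g\mathbf 1_{E_i\setminus E_{i+1}}\|_2+C\sqrt{\ell_j}\,\|g\|_2 .$$
Young's convolution inequality gives $Z\le C\|g\|_2$. By the Borell–TIS inequality (Adler & Taylor, 2007), $\Pr(Z^2>K^2m'/4)\le e^{-cK^2m'}$ for large $K$.

The same bound holds for the sum of $\xi_I^2$ over the $O(m')$ balls $I\in\mathcal I_j$ with $I\subset B(\phi,25\ell_j)$ and $j$ in the window. If both sums are at most $K^2m'/4$, then half of the scales are calm at every point within $\ell_{2m'}$ of $\phi$. A union bound over an $\ell_{2m'}$-net, which has $e^{O(m')}$ points, proves (4) for large $K$.

*Switches.* Put $K'=\max(3K,8K/c_0)$ and $\kappa=c_0K'\ge8K$. Define
$$\beta_I=\mathbf 1\{|\xi_I-K'|\le K\},\qquad \xi'_I=\xi_I-K'\beta_I .$$
Given $W^0$ and $\xi'$, the switches $\beta_I$ are independent. Whenever $|\xi'_I|\le K$, the conditional probability that $\beta_I=1$ is at least a constant $p>0$.

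The function $F_j=W-K'\sum_{i>j}\sum_{I\in\mathcal I_i}\beta_I\Psi_I$ is determined by $W^0$, $\xi'$ and the switches of scales at most $j$. By the choice of $\rho$,
$$0\le W-F_j\le\tfrac14\kappa\ell_j^{3/2},\qquad|\nabla(W-F_j)|\le\tfrac18\kappa\sqrt{\ell_j}.\tag{5}$$

*A random descent.* Start with the region $Q=\mathbb P$. At time $j=m+1,\dots,4Tm$, call $I\in\mathcal I_j$ *available* if
$$I\subset Q,\qquad|\xi_I'|\le K,\qquad|\nabla F_{j-1}|\le\tfrac14\kappa\sqrt{\ell_j}\ \text{ on }I .$$
If some ball is available, try the first one in a fixed order. If its switch equals $1$, move $Q$ to one of its children, chosen by a fair coin. Given the past, each trial causes a move with probability at least $p$.

After a move, $F_j=F_{j-1}+\kappa\ell_j^{3/2}\chi_I$ on $I$. By availability and (5), the new $Q$ is a peak of $W$ of height $\frac12\kappa\ell_j^{3/2}\ge\ell_j^{3/2}$.

Next we show that trials are frequent. Let $\phi^*$ maximize $W$ on the final region. Then $Y(\phi^*)=0$, and $\phi^*$ lies in every earlier region. Suppose $j$ is calm at $\phi^*$. The region held just before time $j$ is $\mathbb P$ or a ball of radius at least $12\ell_j$. It therefore contains a ball of radius $12\ell_j$ containing $\phi^*$, and hence some $I\in\mathcal I_j$ inside $B(\phi^*,24\ell_j)$. Calmness gives $|\xi_I|\le K$, so $\beta_I=0$ and $F_{j-1}=F_j$ on $I$. By (5), $|\nabla F_{j-1}|\le(K+\kappa/8)\sqrt{\ell_j}$ on $I$, so $I$ is available.

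Under (4), each window thus has at least $m'/2$ trials. By Chernoff's bound, with probability at least $1-4e^{-pm/16}$ there are at least $pm/4$ moves in the first window and at least one in the second. Condition on everything except the coins. By Markov's inequality, outside an event of probability $8e^{-pm/16}$, this outcome has conditional probability at least $1/2$.

A region reached after $i$ moves has conditional probability $2^{-i}$. So at least $2^{pm/4-1}$ different regions at time $2m$ contain a peak created in the second window. Any two of these regions descend from different children of a common ball, so they are at least $2\ell_{2m}=2\varepsilon$ apart. The peaks have radii between $\varepsilon^{2T}$ and $\varepsilon^T$, and hence height $\varepsilon^{3T}$. Taking $\gamma$ small finishes the proof. ∎

From now on choose $m$ so that $\varepsilon\asymp n^{-1/(40dT)}$, and put $J=\lceil\varepsilon^{-\gamma}\rceil$.

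**Lemma A.2.** *With probability at least $1-C\varepsilon^\gamma$, the function $A$ has $J$ peaks of radius at most $\varepsilon^T$ and height $n^{-0.6}$, with centers $\phi_1,\dots,\phi_J$ at least $\varepsilon$ apart in $\mathbb P$.*

*Proof.* Fix $\phi_0$. By rotation invariance, the centered processes $\sqrt n\,(A-A(\phi_0))$ and $(\mathbb E|y|^2)^{1/2}(W-W(\phi_0))$ have the same covariance. Restrict them to a net of mesh $\delta_0=n^{-1/(10d)}$ with $n_0\le C\delta_0^{-(d-2)}$ points.

We use Yurinskii's coupling (Pollard, 2002, Chapter 10, Theorem 10). A sum of independent centered vectors $\zeta_i\in\mathbb R^{n_0}$ can be coupled within $3\delta_0$ of a Gaussian vector with the same covariance, except with probability $CB(1+|\log B|)$, where $B=n_0\delta_0^{-3}\sum_i\mathbb E|\zeta_i|^3$. Here $B\le Cn_0^{5/2}\delta_0^{-3}n^{-1/2}\le Cn^{-1/4}$.

By (3) and the Borell–TIS inequality, both processes are $C\sqrt{\log n}$-Lipschitz except with probability $O(n^{-2})$. They then differ everywhere by at most $C\delta_0\sqrt{\log n}=o(\varepsilon^{3T})$. The peaks of Lemma A.1 become peaks of $A$ of height $c\varepsilon^{3T}n^{-1/2}\ge n^{-0.6}$. ∎

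### A.2 Step 2 (Solving all equations but one)

Assume from now on that $L\le\varepsilon^{-\gamma/8}$, which implies $L\le n^{0.001}$. Put $\delta=n^{-0.49}$. Let $\bar X=(\bar z,\bar y)$ be the sample mean and $x_i=X_i-\bar X$.

The centroids $\bar X+a\pm b$ have cost $\sum_i|x_i|^2-n\Phi(a,b)$, where
$$\Phi(a,b)=\frac2n\sum_i|\langle x_i-a,b\rangle|-|a|^2-|b|^2 .$$
For $S\in\{\pm1\}^n$, put $\bar S=\frac1n\sum_iS_i$ and $m_S=(m_S^z,m_S^y)=\frac1n\sum_iS_ix_i$. Replacing each absolute value by multiplication by $S_i$ gives $\Phi=\max_S\Phi_S$, with
$$\Phi_S(a,b)=2\langle m_S,b\rangle-(1-\bar S^2)|b|^2-|a+\bar Sb|^2 .$$
If $|\bar S|<1$, the two class means correspond to $b=b_S:=m_S/(1-\bar S^2)$ and $a=-\bar Sb_S$. They form a local solution if $b=b_S$ satisfies
$$S_i\big(\langle x_i,b\rangle+\bar S|b|^2\big)>0\quad\text{for all }i.\tag{6}$$

Fix the $j$-th peak and lift it to the sphere. Let $\mathcal V$ be the set of $v\in\mathbb R^{d-1}$ with $0.9\mu\le|v|\le1.1\mu$ and $v/|v|$ in this peak. For $|\tau|\le\delta$, define
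$$V(\tau)=\max_{a\in\mathbb R^d,\ v\in\mathcal V}\Phi(a,(\tau,v)).$$
For each $\tau$, choose a maximizer $(a,v)$, write $b=(\tau,v)$, and choose $S$ with $\Phi_S(a,b)=\Phi(a,b)$. The *imbalance*
$$\Lambda(\tau)=m_S^z-(1-\bar S^2)\tau$$
measures the failure of the equation $b=b_S$ along the axis.

**Lemma A.3.** *Under (3), the following hold for $|\tau|\le\delta$.*

*(i) $a=-\bar Sb$, $\ v=m_S^y/(1-\bar S^2)$, and $|\bar S|+\big||v|-\mu\big|\le CL\delta$. Each left side of (6), evaluated at $b$, is at least $|b|^2/n$.*

*(ii) $S_i=\operatorname{sgn}\langle y_i,\phi_j\rangle$ whenever $|\langle y_i,\phi_j\rangle|\ge C\varepsilon^T$. For some $\Lambda_j\in[-\delta,\delta]$ not depending on $\tau$,*
$$|\Lambda(\tau)-\Lambda_j-(d+1)L^2\tau|\le\varepsilon^{(T-1)/2}n^{-1/2}.$$

*(iii) With $h=(\log n)/n$, we have $\Lambda(\tau+h)\ge\Lambda(\tau)+h$ whenever $\tau+h\le\delta$.*

*Proof.* (i) Since $\Phi_S\le\Phi$, the pair $(a,v)$ also maximizes $\Phi_S$, so $a=-\bar Sb$. Flipping $S_i$ lowers $\Phi_S(a,b)$ by $\frac4nS_i\langle x_i-a,b\rangle$. Re-optimizing $a$ then gains $4|b|^2/n^2$. The gain cannot exceed the loss, which proves the margin in (6).

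Put $t=\langle\bar X+a,b\rangle$ and $H_n(b,t)=\frac1n\sum_i|\langle X_i,b\rangle-t|$. For fixed arguments, the expectation of $H_n$ is
$$H(b,t)=\frac{|b|}2\big(\psi(t_+)+\psi(t_-)\big),\qquad t_\pm=\frac{\pm\tau L-t}{|b|},\qquad\psi(x)=\mathbb E|U+x| .$$
We have $\mu\le\psi(x)\le\mu+f_0x^2$. By (3), $H_n-H$ is $\delta$-Lipschitz, $|\bar X|\le\delta$, and $|A-\mu|\le\delta$. In particular $|t|\le|b|(|a|+\delta)$.

Let $\phi=v/|v|$. At the point $((0,v),0)$ we have $H_n=|v|A(\phi)$ and $H=|v|\mu$. Comparing with this point gives
$$2H_n(b,t)\le2|v|A(\phi)+2f_0|b||a|^2+C\delta|a|+CL^2\delta^2 .$$
By (2), $2f_0|b|<0.8$. Hence
$$V(\tau)\le A(\phi)^2-(|v|-A(\phi))^2-0.1|a|^2+CL^2\delta^2 .$$
Let $\phi'$ maximize $A$ on the peak. The same comparison at $a=0$ and $v=A(\phi')\phi'$, now using $\psi\ge\mu$, gives $V(\tau)\ge A(\phi')^2-C\delta^2$. Therefore
$$\big(A(\phi')^2-A(\phi)^2\big)+(|v|-A(\phi))^2+0.1|a|^2\le CL^2\delta^2\le n^{-0.9}.$$
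All three terms are nonnegative, which gives the bounds on $\bar S$ and $|v|$. The peak has height $n^{-0.6}$, so $\phi$ is not on its boundary. Thus $v$ is interior to $\mathcal V$, and stationarity of $\Phi_S$ gives the formula for $v$.

(ii) By (i), $S_i=\operatorname{sgn}(\langle X_i,b\rangle-t)$ with $|t|\le CL\delta$. On the two balls, this sign function differs from $\operatorname{sgn}\langle y,\phi_j\rangle$ only on two wedges inside the slab $|\langle y,\phi_j\rangle|<C\varepsilon^T$. This is the first claim.

Put $\Lambda_j=\frac1n\sum_iz_i\operatorname{sgn}\langle y_i,\phi_j\rangle$. Its population counterpart is zero, so $|\Lambda_j|\le\delta$ by (3). Applying (3) to the wedges gives
$$\frac1n\sum_iz_iS_i=\Lambda_j+\partial_\tau H(b,t)+O\Big(L\sqrt{\varepsilon^T(\log n)/n}\Big).$$
Since $t_\pm=O(L\delta)$, $|b|=\mu+O(L\delta)$ and $\psi'(x)=2f_0x+O(|x|^3)$,
$$\partial_\tau H=\frac{\tau}{2|b|}\sum_\pm\big(\psi(t_\pm)-t_\pm\psi'(t_\pm)\big)+\frac L2\big(\psi'(t_+)-\psi'(t_-)\big)=\Big(1+\frac{2f_0}\mu L^2\Big)\tau+O(L^3\delta^2).$$
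Finally, $2f_0/\mu=d+1$ and $m_S^z=\frac1n\sum_iz_iS_i-\bar S\bar z$. All errors are within the stated bound because $L\le\varepsilon^{-1/8}$.

(iii) Keep $a$ and $v$, and replace $b$ by $b\pm he_1$. Then $\Phi_S$ changes by $\pm2h\Lambda(\tau)-h^2$. On the ball with $\sigma_i=\mp1$, each value $\langle x_i-a,b\rangle$ decreases by at least $hL/2$.

Consider the points of that ball with $0<\langle x_i-a,b\rangle\le hL/4$. This slab passes within $o(1)$ of the center of the ball, so it has probability at least $chL$. Since $L$ is large, (3) shows that it contains at least $cnhL$ points. Flipping their signs gains at least $cL^2h^2$. Thus, for large $L$,
$$V(\tau\pm h)\ge V(\tau)\pm2h\Lambda(\tau)+h^2 .$$
Add the forward inequality at $\tau$ to the backward inequality at $\tau+h$. ∎

### A.3 Step 3 (Solving the last equation)

**Lemma A.4.** *With probability at least $1-C\varepsilon^\gamma$, at least $\varepsilon^{-\gamma/2}$ local solutions tear the two balls.*

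*Proof.* Choose the peaks of Lemma A.2 using only the $y_i$. We build one independent random shift of the imbalance for each peak.

*Reserved couples.* For each $j$, choose $p_j\perp\phi_j$ with $|p_j|\le\frac14$ and $|\langle p_j,\phi_{j'}\rangle|\ge10\varepsilon^3$ for all $j'\ne j$. Such a point exists. Indeed, the projection of $\phi_{j'}$ onto $\phi_j^\perp$ has length at least $c\varepsilon$, so a uniformly random choice violates each of the at most $1/\varepsilon$ constraints with probability $O(\varepsilon^2)$.

Let $O_j^\pm\subset\mathbb R^{d-1}$ be the balls of radius $\varepsilon^3$ centered at $p_j\pm2\varepsilon^3\phi_j$. These $2J$ balls are disjoint and at distance at least $\varepsilon^3$ from all $J$ hyperplanes $\phi_{j'}^\perp$. The balls $O_j^+$ and $O_j^-$ are separated by $\phi_j^\perp$ and by none of the other hyperplanes. By (3), each contains at least $cn\varepsilon^{3(d-1)}$ of the $y_i$.

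Using only the $y_i$, form as many disjoint couples $(i,i')$ as possible with $y_i\in O_j^+$ and $y_{i'}\in O_j^-$. Call a couple *free* if $|u_i+u_{i'}|\le\frac12$ and $|u_i-u_{i'}|\le\frac12$. Given all $y_i$ and $\sigma_i$, the coordinates $u_i$ involved are independent and uniform on intervals between $[-\frac12,\frac12]$ and $[-1,1]$. Each couple is thus free with probability at least $1/8$. Except with probability $n^{-2}$, every $j$ has at least $q=\lceil n\varepsilon^{3d}\rceil$ free couples. Reserve the first $q$ of them.

Let $\mathcal G$ record which couples are reserved and all the data, except for the differences $u_i-u_{i'}$ of reserved couples. Given $\mathcal G$, those differences are independent and uniform on $[-\frac12,\frac12]$. Let $\zeta_j$ be $1/n$ times their sum over the couples of peak $j$, and put
$$w=\sqrt q/n\asymp\varepsilon^{3d/2}n^{-1/2}.$$
The $\zeta_j$ are conditionally independent. By the local limit theorem, each has density at least $c/w$ on $[-w,w]$. By Hoeffding's inequality, all $|\zeta_j|\le\delta$ except with probability $n^{-2}$.

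*Successful shifts.* Call $S$ *of type $j$* if $S_i=\operatorname{sgn}\langle y_i,\phi_j\rangle$ at all reserved points. Such an $S$ gives opposite signs to the members of a couple of peak $j$, and equal signs to those of any other couple. Since $\bar X$ is $\mathcal G$-measurable,
$$m_S=m_S^0+\zeta_je_1,\qquad\text{with }m_S^0\text{ being }\mathcal G\text{-measurable}.$$
Let $R_j$ be the set of $\zeta\in[-w,w]$ for which some $S$ of type $j$, together with $b'=(m_S^0+\zeta e_1)/(1-\bar S^2)$, satisfies (6) at all unreserved points and
$$|b'-(0,\mu\phi_j)|+|\bar S|<\varepsilon^5.\tag{7}$$
The set $R_j$ is $\mathcal G$-measurable.

Suppose that (3) holds and $\zeta_j\in R_j$, so that $b'=b_S$. By (7), for all $i$,
$$\langle x_i,b_S\rangle+\bar S|b_S|^2=\mu\langle y_i,\phi_j\rangle+O(L\varepsilon^5).$$
Reserved points have $|\langle y_i,\phi_j\rangle|\ge\varepsilon^3$, so (6) holds there too. Hence $S$ gives a local solution. By the last display, (3) and (7), it tears the two balls. By (7) and the separation of the $\phi_j$ in $\mathbb P$, different $j$ give different solutions.

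*Many shifts succeed.* Suppose that (3) holds and $|\zeta_j|\le\delta$. We claim that
$$|R_j|\ge\frac{cw}{L^3\log n}.\tag{8}$$
Consider the points $\tau\in h\mathbb Z$ with $|\Lambda_j+(d+1)L^2\tau-\zeta_j|\le w/4$. There are at least $cw/(L^2h)$ of them, and all lie in $[-\delta,\delta]$. The error in Lemma A.3(ii) is $o(w)$ because $T=3d+2$. So each such $\tau$ has $|\zeta_j-\Lambda(\tau)|\le w/2$, and its sign vector $S$ is of type $j$.

Take any $\zeta$ within $\mu^2/(10nL)$ of $\zeta_j-\Lambda(\tau)$. By Lemma A.3(i),
$$b'=b+\frac{\zeta-\zeta_j+\Lambda(\tau)}{1-\bar S^2}\,e_1,\qquad\text{so}\quad|b'-b|\le\frac{\mu^2}{5nL}.$$
Replacing $b$ by $b'$ changes each left side of (6) by at most $2L|b'-b|\le0.4\mu^2/n$. This is less than the margin $|b|^2/n$. Condition (7) also holds, since its left side is $O(\varepsilon^T)$. Thus $\zeta\in R_j$.

Each $\tau$ therefore contributes an interval of length $\mu^2/(5nL)$ to $R_j$. These intervals are disjoint by Lemma A.3(iii), which proves (8).

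*Conclusion.* The event that the construction succeeds and (8) holds for all $j$ is $\mathcal G$-measurable, and has probability at least $1-C\varepsilon^\gamma$. On it, the events $\{\zeta_j\in R_j\}$ are conditionally independent, each with probability at least $c/(L^3\log n)$. Their expected number is at least $c\varepsilon^{-5\gamma/8}/\log n$. Chernoff's bound finishes the proof. ∎

### A.4 Step 4 (Proof of Theorem 4.1 and Corollary 4.2)

*Proof of Theorem 4.1.* Write $\Delta=\Delta_{\min}$, take $C_d\ge200$ large, and set $\alpha=\gamma/(400dT)$. Except with exponentially small probability, each ball receives between $0.99N/k$ and $1.01N/k$ points.

Given which points fall in a pair from $\mathcal P$, they form an i.i.d. sample from its two balls, of size $n\ge N/k$. For large $N$, the half-distance satisfies $L\le N^\alpha\le\varepsilon^{-\gamma/8}$. By Lemma A.4 and a union bound, with probability at least $1-N^{-\alpha}$ every pair has at least $N^\alpha$ torn solutions. Choose one for each pair, and give every other ball its sample mean.

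By the parallelogram law, a true center is at distance at least $\frac{\sqrt{39}}8\Delta>\frac34\Delta$ from the midpoint of any pair of $\mathcal P$ that does not contain it. Each data point is thus within $\frac58\Delta+2$ of its own centroid. It is at distance at least $\frac34\Delta-2$ from all centroids serving other pairs or other single balls. Every combination is therefore a local solution.

The two centroids of a torn pair are within distance $2$. All other distances between centroids are at least $\Delta/8-2>2$. So ClientUpdate merges a torn pair. Matching points across its two balls shows that the merged cluster costs at least
$$0.99\,\frac Nk\cdot\frac{(\Delta-2)^2}2>0.48\,\frac{N\Delta^2}k .$$
Every single cluster costs at most
$$1.02\cdot1.01\,\frac Nk\Big(\frac58\Delta+2\Big)^2<0.42\,\frac{N\Delta^2}k .$$
Whichever cluster it tests, ClientUpdate stops at the first comparison. ∎

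*Proof of Corollary 4.2.* Apply Theorem 4.1 to each client and take a union bound.

In (a), every empirical radius is at most $1$. Each server group therefore consists of centroids within distance $1$ of a single midpoint, and so its mean is also within distance $1$ of that midpoint. Every midpoint is at distance at least $\Delta/2$ from every true center.

In (b), tear the first two balls. The theoretical rule sets aside the two torn centroids when computing the radius, and keeps the other two. Every radius is then within $1$ of $\Delta/2$. The server forms exactly three groups, near $\Delta/2$, $10\Delta$ and $11\Delta$. The mean of the first is within $1$ of the midpoint. ∎

## B Proof of Theorem 4.3

We use the two-ball notation of Appendix A with $n=N$, now with no upper bound on $L$. Hide the coordinate $u_1$ and condition on everything else. Except with probability $n^{-2}$, (3) holds for all values of $u_1$ at once, with a larger constant. We work on this event, on which each ball has at least $n/3$ points.

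**Both balls are cut.** A spurious local solution splits the points of some ball. Suppose it splits only the right one. Then one centroid lies in that ball. The other has first coordinate at most $L/3+1$, since at least a third of its cluster comes from the left ball. All points of the right ball are then strictly closer to the first centroid, a contradiction.

So the bisector meets both balls, which is impossible for $d=1$. For $d\ge2$, write $b_S=(\tau,v)$. Meeting both balls forces $|\tau|\le|b_S|/L$. Since $|v|\le1$, we get $|\tau|\le2/L$.

**General dimension.** For fixed $S$, the vector $v$ does not depend on $u_1$, while $\tau$ is affine in $u_1$ with
$$\Big|\frac{\partial\tau}{\partial u_1}\Big|=\frac{|S_1-\bar S|}{n(1-\bar S^2)}\ge\frac1{2n}.\tag{9}$$
Each $S$ is thus a spurious solution only for $u_1$ in an interval of length $8n/L$. Halfspaces split the other points in $O(n^d)$ ways, so there are $O(n^d)$ candidates $S$. The conditional density of $u_1$ is $\frac12(1-|y_1|^2)^{-1/2}$, whose expectation is a constant. This gives the bound $Cn^{d+1}/L$.

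**The plane.** Write the bisector as $y=t_0+\vartheta z$, with $S_i=+1$ above it. Here $\vartheta=-\tau/v$ and $|\vartheta|\le2/L$. Let $t_\pm=t_0\pm\vartheta L$ be its heights at the two centers. The fixed-point equations read
$$m_S^z=-\vartheta\,m_S^y,\qquad t_0=\bar y-\vartheta\bar z-\frac{\bar S(1+\vartheta^2)}{1-\bar S^2}\,m_S^y.\tag{10}$$
Below, $o(1)$ is uniform as $\min(n,L)\to\infty$.

We first show that $t_\pm=o(1)$. Both centroids have first coordinate within $4/L$ of $\bar z=o(L)$. So each cluster draws a fraction $\frac12+o(1)$ of its points from each ball. By (3), $\Pr(U>t_+)-\Pr(U>t_-)=o(1)$. Since $|t_\pm|\le1+o(1)$, this gives $t_+-t_-=o(1)$.

Pass to a subsequence along which $t_0\to t$, and assume $t\in[0,1]$ by symmetry. The two centroids are equally far from the bisector. If $t=1$, these distances tend to $0$ and $1$, which is impossible. Otherwise
$$\mathbb E[U-t\mid U>t]=\mathbb E[t-U\mid U<t]=\mathbb E[U+t\mid U>-t].$$
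The density of $U$ is strictly log-concave, so $x\mapsto\mathbb E[U-x\mid U>x]$ is strictly decreasing (Bagnoli & Bergstrom, 2005). Hence $t=0$. It follows that $t_\pm=o(1)$, $\bar S=o(1)$ and $m_S^y=\mu+o(1)$.

Now compare two spurious solutions, possibly for different values of $u_1$. Let $\delta_\pm$ be the differences of their heights $t_\pm$, and let $\delta_*=\max|\delta_\pm|$. Suppose that $\delta_*\ge K(\log n)/n$, and let $o(1)$ now also require $K\to\infty$.

By (3), the signed number of points between the two lines in ball $\pm$ is $\frac n2(f_0\delta_\pm+o(\delta_*))$, and their total number is $O(n\delta_*)$. These points have $y_i-\bar y=o(1)$ and $z_i-\bar z=\pm L(1+o(1))$. The effect of changing $u_1$ is absorbed by the error terms. So $\bar S$, $m_S^y$ and $m_S^z$ change, respectively, by
$$-f_0(\delta_++\delta_-)+o(\delta_*),\qquad o(\delta_*),\qquad -Lf_0(\delta_+-\delta_-)+o(L\delta_*).$$
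The slope $\vartheta$ changes by $O(\delta_*/L)$. The first equation of (10) now gives $\delta_+-\delta_-=o(\delta_*)$. The second gives
$$\big(\tfrac12-\mu f_0\big)(\delta_++\delta_-)=o(\delta_*).$$
By (2), $\mu f_0\le1/\pi$, so $\delta_*=o(\delta_*)$. This is a contradiction once $n$, $L$ and $K$ exceed suitable constants.

Thus, over all values of $u_1$, the spurious bisectors have heights within $O((\log n)/n)$ of one another. By (3), they can disagree only on a set of $O(\log n)$ points, which lines split in $O(\log^2n)$ ways. Their slopes lie in an interval of length $O((\log n)/(nL))$. By (9) and $|v|\le1$, each candidate $S$ is therefore a spurious solution only for $u_1$ in an interval of length $O((\log n)/L)$. Summing over the candidates gives the bound $C(\log^3n)/L$. Bounded values of $n$ are covered by the term $C_d/N$. ∎
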